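# Cycling Theorems for Stochastic Composite Mirror Descent: Bounded Iterates in Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether multi-pass stochastic composite mirror descent (SCMD) stays bounded on an unbounded domain. The known guarantee rests on random sampling and square-summable step sizes. We show that, for linear models and the usual mirror maps, neither is needed. Our main result extends the perceptron cycling theorem to two families of mirror maps. The first contains every strongly convex map of quadratic growth. The second consists of all strictly convex separable maps definable in an o-minimal structure, however degenerate their curvature. For strongly convex maps in these families, we obtain deterministic bounds that hold uniformly over the order of the examples and the number of passes. Step sizes need not decay, losses need not be convex, and mirror maps need not be differentiable. For the logistic loss, which may have no minimizer, the iterates grow at most logarithmically. Strong convexity alone does not suffice: we give a polynomial counterexample with five examples in three dimensions.

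## 1 Introduction

Stochastic gradient descent (SGD) is usually run for many passes over a fixed sample, without projection. SCMD extends it with a mirror map, which adapts the updates to the geometry of the problem, and a regularizer that is not linearized [9]. Convergence rates and generalization bounds for both methods depend on the size of the iterates.

Lei and Tang [15] proved that the first $T$ iterates of SCMD satisfy $\|w_t\|^2=O(\log(T/\delta))$ with probability $1-\delta$, and used this to explain why multi-pass SGD resists overfitting. Their result leaves three gaps. First, it needs independent sampling and square-summable step sizes, whereas practitioners reshuffle, mine hard examples and use constant steps. Second, it needs an empirical minimizer, and they identify a logarithmic bound without one as a challenge. Third, it needs convex losses and differentiable mirror maps, and they propose removing both restrictions.

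For linear models in Euclidean geometry, boundedness has another explanation. The perceptron cycling theorem states that the perceptron's weights stay bounded on any finite sample, separable or not, in any order [6, 17]. Its proofs rely on orthogonal decompositions, which mirror descent does not preserve.

In this paper we prove a cycling theorem for mirror descent and use it to close the three gaps for linear models. The theorem covers $p$-norms, Schatten norms, the elastic net, the Shannon, Tsallis and Burg entropies, hypentropy and exponential potentials. The proof replaces the Bregman distance by a maximum of finitely many affine functions of the dual iterate. The slope of the active function is a rounded copy of the primal iterate, and it is exactly orthogonal to every input on which the prediction is small. The main difficulty is to construct this rounding when the curvatures of different coordinates are not comparable.

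Section 2 describes the algorithm and Section 3 states the main results. Section 4 derives error bounds, Section 5 discusses related work and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Stochastic Composite Mirror Descent

Let $\mathcal X\subset\mathbb R^d$ be a finite set of inputs, such as the inputs of a training sample. We write $|\cdot|$ for the maximum norm and $e_1,\dots,e_d$ for the coordinate vectors. A model $w$ suffers the loss $\ell(\langle w,x\rangle,y)$ on an example $(x,y)$, and $\ell'$ denotes a chosen generalized derivative in the first argument. The regularizer is $r(w)=\sum_j r_j(w(j))$, where each $r_j:\mathbb R\to\mathbb R$ is convex and minimized at $0$. We allow $r=0$.

The mirror map $\Psi:\mathbb R^d\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. Starting from $\theta_1\in\partial\Psi(w_1)$, SCMD takes an example $(x_t,y_t)$ with $x_t\in\mathcal X$ and a step size $\eta_t>0$. It then solves

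$$\theta_{t+1}=\theta_t-\eta_t\ell'(\langle w_t,x_t\rangle,y_t)x_t-\eta_tr'(w_{t+1}),\qquad \theta_{t+1}\in\partial\Psi(w_{t+1}),\tag{2.1}$$

where $r'(w_{t+1})\in\partial r(w_{t+1})$. For differentiable $\Psi$, this is the optimality condition of the update in [9, 15]. Unless stated otherwise, the examples are chosen arbitrarily.

## 3 Boundedness of Iterates

We consider two families of mirror maps.

**Assumption 1 (round maps).** $\Psi$ is finite, and there are numbers $\nu(R)>0$ such that the functions $\Psi(R\,\cdot)/\nu(R)$, $R\ge1$, are uniformly bounded on each bounded set. Every limit of these functions along a sequence $R\to\infty$ is strictly convex.

Taking $\nu(R)=R^2$ shows that this holds for every strongly convex $\Psi$ with $\Psi(w)=O(1+|w|^2)$. Examples include squared $p$-norms and Schatten norms with $1<p\le2$, plus any multiple of the $\ell_1$ norm or the nuclear norm.

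**Assumption 2 (tame separable maps).** $\Psi(w)=\sum_j\psi_j(w(j))$, where the $\psi_j$ are strictly convex on their domains and definable in a common o-minimal structure on the real field.

Functions given by finitely many formulas in polynomials, real powers, $\exp$, $\log$ and $\max$ are definable [19]. The $\psi_j$ may differ from one another, have kinks, or be finite only on an interval. The Hessian of $\Psi$ may have an unbounded condition number.

The analysis rests on the following rounding lemma. The function $E$ in it is arbitrary and need not be bounded away from zero.

**Lemma 1.** *Let Assumption 1 or 2 hold, and let $E:\mathbb R^d\to(0,\infty)$. There are a finite set $U\subset\mathbb R^d$ and $R_0>0$ such that, for each $R\ge R_0$, some numbers $(h_u)_{u\in U}$ have the following property. If $\theta\in\partial\Psi(w)$ and $|w|\le R$, then every maximizer $u\in U$ of $\langle u,\theta\rangle+h_u$ satisfies*

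$$|w/R-u|<E(u).$$

### 3.1 The Cycling Theorem

Let $c\ge0$. A sequence with $\theta_t\in\partial\Psi(w_t)$ is called *$c$-admissible* if every step has a representation

$$\theta_t-\theta_{t+1}=\sum_{x\in\mathcal X}s_xx,\qquad s_x\langle w_{t+1},x\rangle\ge-c|s_x|\quad\text{for all }x\in\mathcal X.\tag{3.1}$$

Thus an input may be used with either sign if its prediction is at most $c$ in absolute value. Otherwise it may only be used to pull that prediction toward zero. The sizes of the coefficients are unrestricted.

**Theorem 2.** *Let Assumption 1 or 2 hold. For every finite $\mathcal X$ there is a constant $C=C(\Psi,\mathcal X)$ such that, for every $c\ge0$, every finite or infinite $c$-admissible sequence satisfies*

$$\sup_t|w_t|\le C(1+c+|w_1|).\tag{3.2}$$

**Remark 1.** Suppose that Bregman projections are made onto polyhedra with normals in $\mathcal X$ and offsets in $[-c,c]$. Their optimality conditions have the form (3.1). Such projections therefore stay bounded in any order, even if the polyhedra have no common point.

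**Remark 2.** The linear dependence on $c$ allows errors proportional to the iterate. For the entropic map we have $w=\exp(\theta)$ coordinatewise, as in Winnow. Suppose that $r=0$, that $\ell'$ is bounded, and that $a\ell'(a,y)\ge0$ for $|a|>c_0$. With step sizes at most $\eta$, each finite run is admissible with $c=c_0+O(\eta)\max_t|w_t|$ as $\eta\to0$. Hence the iterates are bounded for all small $\eta$.

Smallness is necessary here. Take the loss $|a|$, start from $\theta_1=(0,3\eta/2)$, and alternate the inputs $(-2,1)$ and $(1,-2)$. If $e^{3\eta/2}>2$, every two steps add $(\eta,\eta)$ to $\theta$.

### 3.2 Strongly Convex Mirror Maps

Let $\Psi$ be $\sigma$-strongly convex with respect to a norm $\|\cdot\|$, and put $\kappa=\max_{x\in\mathcal X}\|x\|_*$. We measure how far the loss pushes predictions outward by

$$\chi(\varepsilon)=\inf\big\{c\ge0:\ \operatorname{sgn}(a)\ell'(a,y)\ge-\varepsilon\text{ for all }|a|>c\text{ and all }y\big\}.$$

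**Theorem 3.** *Let $\Psi$ be $\sigma$-strongly convex and satisfy Assumption 1 or 2. Suppose that $|\ell'(a,y)|\le A|a|+B$ and $\eta_t\le\bar\eta$, where $\bar\eta A\kappa^2\le\sigma$. Put $\tau_T=\sum_{t\le T}\eta_t$. For every sequence of examples, the iterates of (2.1) satisfy*

$$\max_{t\le T+1}|w_t|\le C'\big(1+|w_1|+\bar\eta B+\chi(1/\tau_T)\big),\tag{3.3}$$

*where $C'$ depends only on $\Psi$, $\sigma$, the norm and $\mathcal X$.*

**Remark 3.** We have $\chi(0)\le1$ for hinge losses and the ramp loss. For the squared, absolute, Huber and Tukey losses we have $\chi(0)\le\sup|y|$. In these cases (3.3) is independent of $T$.

For the logistic and sigmoid losses, $\chi(\varepsilon)\le\log(1+1/\varepsilon)$, so $|w_T|=O(\log(2+\tau_T))$. For Lipschitz losses we can take $A=0$, and every bounded step-size sequence is allowed. For the convex self-bounding losses of [15], the step-size cap used there implies ours.

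### 3.3 Strong Convexity Is Not Sufficient

The structural assumptions cannot be replaced by strong convexity, even together with smoothness and definability. For $w\in\mathbb R^3$ put $\xi=w(1)+w(2)$, $\zeta=w(1)-w(2)$, $z=w(3)$ and $N=\xi^2+\zeta^2+z^2$. Define

$$\Psi(w)=N+N^2+(\xi^2+z^2)^5+\tfrac1{10}\xi^4\zeta z.\tag{3.4}$$

**Theorem 4.** *The map (3.4) is $1$-strongly convex in the Euclidean norm. Take $\ell(a,y)=\frac12(a-y)^2$, $r=0$ and the sample*

$$(e_1,0),\quad(e_1,100),\quad(e_2,0),\quad(e_3,1),\quad(e_3,-1).$$

*For every starting point and all step sizes $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, some order of these examples makes the iterates unbounded.*

## 4 Generalization Error Bounds

The constant in (3.3) depends on the sample only through a finite set containing its inputs. For a finite input space, such as one with categorical features, it is therefore independent of the sample size. Let $\mathcal E$ be the risk and $\mathcal E_{\mathbf z}$ the empirical risk on $n$ independent examples.

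**Corollary 5.** *In Theorem 3, let $\mathcal X$ be the whole input space, and fix $w_1$ and the step sizes. Suppose that $\ell(\cdot,y)$ is $B$-Lipschitz and $|\ell(0,y)|\le B$ for all $y$. With probability at least $1-\delta$, for every order and every convex combination $w$ of the first $T$ iterates,*

$$|\mathcal E(w)-\mathcal E_{\mathbf z}(w)|\le C''\big(1+\chi(1/\tau_T)\big)\sqrt{\log(2/\delta)/n}.$$

*Here $C''$ is independent of $n$, $T$ and $\delta$. If $\chi(0)<\infty$, the bound with $\chi(0)$ holds for all $T$ simultaneously.*

Boundedness also removes the factors $\log T$ from the multi-pass computational error in [15, Corollary 5].

**Corollary 6.** *In Theorem 3, let $\Psi$ be finite and differentiable, let $\ell$ be convex with subgradient $\ell'$, and let $\chi(0)<\infty$. Draw the examples independently and uniformly from a fixed sample, with $\eta_t=\bar\eta/\sqrt t$. Put $\phi=\mathcal E_{\mathbf z}+r$. For each fixed $w$, with probability at least $1-\delta$,*

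$$\phi\Big(\frac1T\sum_{t\le T}w_t\Big)-\phi(w)=O\Big(\sqrt{\log(e/\delta)/T}\Big).$$

## 5 Related Work and Discussions

### 5.1 Boundedness of Mirror Descent

Lei and Tang [15] and Telgarsky [18] control unprojected iterates through the Bregman distance to a fixed comparator and martingale concentration. Their results cover infinite input spaces and have explicit constants, so Theorem 3 does not subsume them. They require random sampling and restrict $\sum_t\eta_t^2$. For arbitrary orders, the classical analyses of Bregman projections [7] and quasi-additive algorithms [11] assume consistent constraints or separable data. Ji and Telgarsky [14] prove logarithmic growth for Euclidean full-batch gradient descent with the logistic loss. Theorem 3 gives this upper bound for arbitrary orders, arbitrary bounded step sizes and non-Euclidean maps.

### 5.2 Cycling Theorems

The perceptron cycling theorem appears in Minsky and Papert [17], with a complete proof by Block and Levin [6]. Amaldi and Hauser [2] generalized and quantified it, and it underlies herding [10]. Aharoni, Duchet and Wajnryb [1] and Meshulam [16] proved the corresponding statements for orthogonal projections; see also [5]. These are Euclidean results. We know of no earlier version for the families in Assumptions 1 and 2, and of no earlier counterexample like Theorem 4.

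Our constants come from compactness and are not explicit. Some dependence on $\mathcal X$ is unavoidable, since fitting the labels $0$ and $1$ at $(1,0)$ and $(1,\varepsilon)$ requires norm $1/\varepsilon$. Corollary 5 therefore makes no claim about infinite input spaces.

### 5.3 Reaction Networks

The closest non-Euclidean work comes from chemical kinetics. For $\Psi(w)=\sum_je^{w(j)}$, regard $\theta=\exp(w)$ as a vector of concentrations. A reversible reaction $y\rightleftharpoons y'$ contributes $-sx$ to $\dot\theta$, where $x=y-y'$ and $s=ke^{\langle w,y\rangle}-k'e^{\langle w,y'\rangle}$. If $|\log(k/k')|\le c$, this is the continuous-time form of (3.1). The proof of Theorem 2 applies to such paths and keeps the concentrations away from zero and infinity.

This case is a toric differential inclusion. Craciun [8] proposed constructing invariant regions for such inclusions to prove the global attractor conjecture. We also recall the device of finitely many affine functions with slope-dependent tolerances from recent work on persistence, although we cannot give an exact reference. We claim no priority for that device or for the exponential case. Lemma A.1 below is a Bregman version of a power diagram [3], and the use of arbitrary tolerances follows Cousin's lemma. Our contribution is the cycling theorem for the two general families, its consequences for learning, and the counterexample.

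## 6 Conclusions

For the usual mirror maps, multi-pass SCMD on a linear model stays bounded because it uses finitely many directions. Randomness, decay of the step sizes and convexity of the loss are unnecessary. We leave open whether definability can be removed from Assumption 2, whether the matrix entropy satisfies a cycling theorem, and how large the constants must be.

# Supplementary Material

## A Technical Lemmas

In Sections A, C and D, asymptotic statements refer to $R\to\infty$. A *tolerance* is any positive function. A *chart* is a finite set $U$ of *labels*, independent of $R$, together with *heights* $h_u=h_u(R)$. For $\omega=\omega(R)\ge0$, a label is *$\omega$-active* at $\theta$ if its value $\langle u,\theta\rangle+h_u$ is within $\omega$ of the maximum over $U$. *Active* means $0$-active.

The following lemma constructs a chart when Bregman balls are uniformly round.

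**Lemma A.1.** *Let $Q\subset\mathbb R^m$ be compact and let $\nu=\nu(R)>0$. For each $R$, let $\Psi_R:Q\to\mathbb R$ and $\mathcal G_R\subset Q\times\mathbb R^m$, and put*

$$D_R(u;v,\theta)=\Psi_R(u)-\Psi_R(v)-\langle\theta,u-v\rangle .$$

*Suppose that for every $u\in Q$ and $\varepsilon>0$ there are $\rho,r>0$ such that, for all large $R$ and all $(v,\theta)\in\mathcal G_R$,*

$$D_R\le\rho\nu\ \text{ if }|v-u|<r,\qquad D_R\ge3\rho\nu\ \text{ if }|v-u|\ge\varepsilon.\tag{A.1}$$

*Then every tolerance $E$ on $Q$ has a chart with labels in $Q$ and the following property. For each $\omega=o(\nu)$, all large $R$ and all $(v,\theta)\in\mathcal G_R$, every label that is $\omega$-active at $\theta$ satisfies $|v-u|<E(u)$.*

*Proof.* Apply (A.1) with $\varepsilon=E(u)$ to obtain $\rho_u$ and $r_u$. Choose a finite set $U$ whose open balls of radii $r_u$ cover $Q$, and set $h_u=2\rho_u\nu-\Psi_R(u)$. Up to a term independent of $u$, the value of $u$ is $2\rho_u\nu-D_R(u;v,\theta)$. This is at least $\nu\min_U\rho_u$ for a label whose ball contains $v$. It is negative for every label with $|v-u|\ge E(u)$. ∎

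We also use the following standard facts.

- A locally uniformly bounded family of convex functions on $\mathbb R^d$ is locally uniformly Lipschitz, so every sequence in it has a locally uniformly convergent subsequence [12].
- If $\Psi$ is $\sigma$-strongly convex, then $\nabla\Psi^*=(\partial\Psi)^{-1}$ is defined everywhere and is $\sigma^{-1}$-Lipschitz from the dual norm to the primal norm.
- A definable function of one variable is eventually monotone and eventually $C^k$, for each $k$. Derivatives, quotients, compositions and inverses of definable functions are definable, and so have limits in $[-\infty,\infty]$ [19].

## B Proofs for Theorems 2 and 3

We first deduce the main results from Lemma 1. The tolerance is chosen so that each nonzero prediction of an active label has the same sign as the prediction of the iterate.

*Proof of Theorem 2.* It suffices to treat finite sequences. Put $\mathcal X'=\mathcal X\cup\{e_1,\dots,e_d\}$ and

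$$E(u)=\min\Big(\{\tfrac12\}\cup\Big\{\frac{|\langle u,x\rangle|}{2\|x\|_1}:x\in\mathcal X',\ \langle u,x\rangle\ne0\Big\}\Big).$$

Take $U$ and $R_0$ from Lemma 1. Choose $\delta>0$ no larger than half of any nonzero $|\langle u,x\rangle|$ with $u\in U$ and $x\in\mathcal X'$. For such $u$ and $x$,

$$|w/R-u|<E(u)\quad\Longrightarrow\quad \operatorname{sgn}(\langle u,x\rangle)\langle w,x\rangle>\delta R.\tag{B.1}$$

Let $R=\max_t|w_t|$, and suppose that $R\ge\max\{R_0,c/\delta,|w_1|/\delta\}$. Set $L(\theta)=\max_{u\in U}(\langle u,\theta\rangle+h_u)$. Applying (B.1) to the coordinate vectors shows that the label active at $\theta_1$ is $0$. Hence $L(\theta_1)=h_0$.

Let $u$ be active at $\theta_{t+1}$. If $s_x\langle u,x\rangle<0$ for some $x$, then (B.1) gives $s_x\langle w_{t+1},x\rangle<-c|s_x|$, contrary to (3.1). Therefore

$$L(\theta_t)-L(\theta_{t+1})\ge\langle u,\theta_t-\theta_{t+1}\rangle=\sum_xs_x\langle u,x\rangle\ge0.$$

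It follows that $L(\theta_t)\le h_0$ for all $t$, so the label $0$ is always active. Lemma 1 now gives $|w_t|<R/2$ for all $t$, which contradicts the definition of $R$. This proves (3.2). ∎

The same proof applies to an absolutely continuous path $\theta(t)$ with locally bounded $w(t)$ that satisfies the differential form of (3.1). Indeed, for almost every $t$, the derivative of $L(\theta(t))$ equals $\langle u,\dot\theta(t)\rangle$ for every active $u$.

*Proof of Theorem 3.* We may assume that $\chi:=\chi(1/\tau_T)$ is finite. Put $a_t=\langle w_t,x_t\rangle$ and $s_t=\eta_t\ell'(a_t,y_t)$. Split each update in two by inserting

$$\theta_{t+1/2}=\theta_t-s_tx_t,\qquad w_{t+1/2}=\nabla\Psi^*(\theta_{t+1/2}).$$

With $b=\bar\eta B\kappa^2/\sigma$, we have

$$|\langle w_{t+1/2},x_t\rangle-a_t|\le|s_t|\kappa^2/\sigma\le|a_t|+b.$$

Call step $t$ *outward* if $|a_t|>\chi$ and $s_ta_t<0$. For any other step, either $|a_t|\le\chi$ or $s_ta_t\ge0$. In both cases

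$$s_t\langle w_{t+1/2},x_t\rangle\ge-(2\chi+b)|s_t|.$$

The second half of each update is $0$-admissible for the coordinate vectors, because $r_j'(a)a\ge0$.

It remains to remove the outward steps. Each has $|s_t|\le\eta_t/\tau_T$, so their coefficients sum to at most $1$ in absolute value. At every integer and half-integer time, define $\hat\theta$ by adding to $\theta$ the vectors $s_kx_k$ of all outward steps already taken. Then $\hat w=\nabla\Psi^*(\hat\theta)$ satisfies $\|\hat w-w\|\le\kappa/\sigma$. The new sequence starts at $w_1$ and is admissible for $\mathcal X'$ with

$$c=2\chi+b+\sigma^{-1}\kappa\max_{x\in\mathcal X'}\|x\|_*.$$

Theorem 2 gives (3.3). ∎

## C Proof of Lemma 1 for Round Maps

Apply Lemma A.1 with $Q=[-1,1]^d$ and $\Psi_R=\Psi(R\,\cdot)/R$. Use the scale $\nu(R)/R$, and let $\mathcal G_R$ be the graph of $\partial\Psi_R$ over $Q$. Note that $\theta\in\partial\Psi(w)$ is equivalent to $\theta\in\partial\Psi_R(w/R)$.

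The first condition in (A.1) holds for any $\rho$ and small enough $r$, because the normalized functions are uniformly Lipschitz near $Q$. For the second, the subgradient inequality at the midpoint gives

$$D_R(u;v,\theta)\ge\Psi_R(u)+\Psi_R(v)-2\Psi_R\big(\tfrac{u+v}2\big).$$

After normalization, the right side is bounded away from zero for $|v-u|\ge\varepsilon$ and large $R$. Otherwise a subsequence would have a limit that is not strictly convex. ∎

## D Proof of Lemma 1 for Separable Maps

Bregman balls need not be round in this case. We split the axes into half-axes and sort these into blocks according to their curvature. We then construct charts for each block and combine them.

### D.1 Blocks of Half-Axes

Let $I$ consist of the pairs $i=(j,s)$, $s\in\{\pm1\}$, for which $\operatorname{dom}\psi_j$ is unbounded in direction $s$. If $I$ is empty, $U=\{0\}$ proves the lemma. Otherwise choose $M$ larger than the absolute value of every finite endpoint of the domains, and put

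$$\gamma_i(t)=s\psi_j'(s(M+t)),\qquad m_i=\gamma_i',\qquad t\ge0.$$

By definability and strict convexity, we can take $M$ so large that each $m_i$ is positive, monotone and $C^1$. The limit $\alpha_i=\lim_{t\to\infty}tm_i'(t)/m_i(t)$ exists in $[-\infty,\infty]$. Write $i\prec k$ if $m_i(Rv)=o(m_k(Rv'))$ for all $v,v'>0$.

**Lemma D.1.** *The set $I$ has an ordered partition into blocks such that $i\prec k$ whenever $i$ lies in an earlier block than $k$. On each block, $\alpha_i$ has a constant value $\alpha$. There are numbers $c_i\ge1$ such that, for $i,k$ in the same block:*

*(a) if $\alpha$ is finite, then $c_i=1$ and $m_i/m_k$ has a limit in $(0,\infty)$;*

*(b) if $\alpha=+\infty$, then $m_i(c_iRv)=o(m_k(c_kRv'))$ for $0<v<v'$;*

*(c) if $\alpha=-\infty$, the same relation holds for $0<v'<v$.*

*Proof.* Integrating $(\log m_i)'$ gives

$$\frac{\log m_i(t)}{\log t}\to\alpha_i,\qquad\frac{m_i(Rv)}{m_i(R)}\to v^{\alpha_i}.$$

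The second limit is locally uniform in $v>0$ if $\alpha_i$ is finite. If $\alpha_i$ is infinite, it is $0$ or $\infty$ for $v\ne1$. The first limit shows that $\alpha_i<\alpha_k$ implies $i\prec k$.

If $\alpha_i=\alpha_k$ is finite, put $i$ and $k$ in one block when $\lim m_i/m_k\in(0,\infty)$. Otherwise $i\prec k$ or $k\prec i$.

If $\alpha_i=\alpha_k$ is infinite, both functions are eventually strictly monotone, and both tend to $\infty$ or both tend to $0$. Let $c$ be the limit of $m_i^{-1}/m_k^{-1}$ at that end, so that $m_i(t)=m_k(\varphi(t))$ with $\varphi(t)/t\to1/c$. If $c\in\{0,\infty\}$, monotonicity and the second limit above give $i\prec k$ or $k\prec i$. Otherwise put $i$ and $k$ in one block and choose $c_i/c_k=c$. These choices are consistent because the ratios multiply. Then $m_i(c_iRv)=m_k(c_kR(v+o(1)))$, which gives (b) and (c).

Within a block, each $m_i(Rv)$ lies between constant multiples of $m_k(Rv')$ and $m_k(Rv'')$ for suitable $v',v''$. The transitive relation $\prec$ therefore depends only on the blocks, and it orders them linearly. ∎

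Define $q_i(v)=c_i\gamma_i(c_iRv)$ for $v\in[0,1]$. For $S\subset I$, a chart on $S$ has labels in $[0,1]^S$ and is evaluated at $\theta=q(v)=(q_i(v_i))_{i\in S}$. We write $L(v)$ for its maximum value.

A function $\omega(R)\ge0$ is *negligible* for a block if $\omega=o(Rm_i(Rv))$ for all $i$ in the block and all $v>0$. A chart on a subset of the block *fits $E$ on $Z$* if, for every negligible $\omega$ and all large $R$, each label that is $\omega$-active at a point $v\in Z$ satisfies $|v-u|<E(u)$. The set $Z$ may depend on $R$.

**Proposition D.2.** *If $S$ lies in one block, every tolerance on $[0,1]^S$ is fitted on the whole cube by some chart.*

For blocks with $\alpha=+\infty$ or $\alpha\le-2$, we replace $q_i$ by

$$p_i(v)=\begin{cases}q_i(v)-q_i(0),&\alpha=+\infty,\\ q_i(1)-q_i(1-v),&-\infty\le\alpha\le-2.\end{cases}$$

These functions are strictly increasing and vanish at $0$. It suffices to prove the proposition with $p$ in place of $q$. In the first case only the heights change. In the second we also reflect points, labels and tolerances, using

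$$\langle\mathbf 1-u,\,p(\mathbf 1-v)\rangle=\langle u,q(v)\rangle+\langle\mathbf 1-u,q(\mathbf 1)\rangle-\langle\mathbf 1,q(v)\rangle .$$

The middle term is absorbed into the height, and the last term is common to all labels.

### D.2 Gluing Charts at a Corner

Fix $S$ in such a block, $a\in(0,1]$ and a tolerance $E$ on $[0,1]^S$. For $A\subset S$, let $E_A$ be the tolerance on $[0,1]^A$ obtained by setting the remaining arguments of $E$ equal to $a$.

A *well of depth $\lambda$ on $A$* is a chart with labels in $[0,a)^A$ and largest height $0$ that fits $E_A$ on $\{v:G(v)\ge-\lambda\}$, where

$$G(v)=L(v)-a\sum_{i\in A}p_i(v_i).$$

For $A=\emptyset$, the chart with one label is a well of every depth, and $G=0$.

The next lemma joins wells on all subsets of $S$. Larger subsets receive much deeper wells. As a result, a coordinate keeps the label $a$ only when its value is close to $a$.

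**Lemma D.3.** *Let $\Lambda$ be a nonempty family of positive functions of $R$ such that:*

*(i) every negligible function is $o(\lambda)$ for every $\lambda\in\Lambda$;*

*(ii) for all $\lambda\in\Lambda$, $K>0$ and $b\in[0,a)$, some $\lambda'\in\Lambda$ satisfies $\lambda'\ge K\lambda+\max_ip_i(b)$ for large $R$;*

*(iii) every $A\subset S$ has a well of every depth in $\Lambda$.*

*Then, for some $\delta>0$, a chart with labels in $[0,a]^S$ fits $E$ on $\{v\in[0,1]^S:|v|\le a+\delta\}$.*

*Proof.* List the subsets as $A_0=\emptyset,A_1,\dots,A_N=S$, in nondecreasing order of size. Choose any $\lambda_0\in\Lambda$. Given $\lambda_n$, choose a well of that depth on $A_n$, with function $G_n$. Then choose $g_n,\varepsilon_n\in(0,a]$, no larger than their predecessors, such that every label $u$ of this well has all entries at most $a-g_n$ and satisfies $E_{A_n}(u)\ge\varepsilon_n$. By (ii), choose

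$$\lambda_{n+1}\ge3\lambda_n/g_n+\max_ip_i(a-\varepsilon_n/2).\tag{D.1}$$

Extend the labels of well $n$ by $a$ outside $A_n$, and add $\lambda_n$ to their heights. Our chart is the union of these labels, and we take $\delta=\varepsilon_N/2$.

Up to the common term $a\sum_{i\in S}p_i(v_i)$, the largest value in well $n$ is $G_n+\lambda_n$. Put $\Sigma_n=\sum_{i\in A_n}p_i(v_i)$. Since the largest original height is zero,

$$-\Sigma_n\le G_n\le-g_n\Sigma_n.\tag{D.2}$$

Let $R$ be so large that $\omega\le\lambda_0$ and (D.1) holds. Suppose that a label $u$ from well $n$ is $\omega$-active at $v$, where $|v|\le a+\delta$. Comparison with well $0$ gives $G_n+\lambda_n\ge\lambda_0-\omega\ge0$. The label is also $\omega$-active in its own well, so $|v_i-u_i|<E(u)$ for all $i\in A_n$ once $R$ is large. Moreover, (D.2) gives $\Sigma_n\le\lambda_n/g_n$.

Now let $k\notin A_n$, and write $A_n\cup\{k\}=A_l$, so that $l>n$. Comparison with well $l$ gives

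$$\lambda_n+\omega\ge G_l+\lambda_l\ge\lambda_l-\Sigma_n-p_k(v_k).$$

The ratios $\lambda_n/g_n$ are nondecreasing, so (D.1) yields

$$p_k(v_k)\ge\lambda_l-3\lambda_n/g_n\ge p_k(a-\varepsilon_{l-1}/2).$$

Thus $a-\varepsilon_n/2\le v_k\le a+\delta$. Since $u_k=a$, this gives $|v_k-u_k|<E(u)$. ∎

### D.3 Proof of Proposition D.2

When $\alpha$ is finite, fix $i_0$ in the block and put $\nu=Rm_{i_0}(R)$. Negligible functions are then $o(\nu)$, and

$$q_i'(v)/\nu\to\beta_iv^\alpha\quad\text{locally uniformly on }(0,1],\qquad\beta_i>0.\tag{D.3}$$

**Case 1: $-2<\alpha<\infty$.** Apply Lemma A.1 to $\Psi_R(u)=\sum_i\int_0^{u_i}q_i$ and the graph of $q$. Here

$$D_R=\sum_i\int_{v_i}^{u_i}(u_i-t)q_i'(t)\,dt,$$

and every summand is nonnegative. If $|v_i-u_i|\ge\varepsilon$, the range of integration contains an interval of length $\varepsilon/4$ at distance at least $\varepsilon/4$ from both $u_i$ and $0$. By (D.3), this gives the second condition in (A.1).

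The first condition follows from (D.3) in coordinates with $u_i>0$. For $u_i=0$, l'Hôpital's rule gives $\int_0^xtm_i(t)\,dt\sim x^2m_i(x)/(\alpha+2)$. Hence

$$\nu^{-1}\int_0^rtq_i'(t)\,dt\to\frac{\beta_ir^{\alpha+2}}{\alpha+2},$$

which is arbitrarily small for small $r$.

**Case 2: $-\infty<\alpha\le-2$.** Apply Lemma D.3 with $a=1$ and $\Lambda=\{K\nu:K>0\}$. Condition (i) is immediate, and (ii) holds because $p_i(b)=O(\nu)$ for $b<1$.

To check (iii), fix $A$ and $b\in(0,1)$. On $[0,b]$, the functions $p_i'/\nu$ converge uniformly to $\beta_i(1-v)^\alpha$. Lemma A.1 therefore gives a chart with labels in $[0,b]^A$ that fits $\min\{E_A,(1-b)/2\}$ on that cube. Normalize its largest height to zero. Then $G(0)=0$, and $G$ is nonincreasing in each coordinate.

Along the $i$-th axis, $G$ is piecewise linear in $p_i(v_i)$. For $v_i\le b$, its slope is $u_i-1\le-(1-v_i)/2$, where $u$ is an active label. Consequently, whenever $v_i>b$,

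$$G(v)\le-\frac12\int_0^b(1-t)p_i'(t)\,dt=-\Big(\frac{\beta_i}2\int_0^b(1-t)^{\alpha+1}dt+o(1)\Big)\nu.$$

The last integral diverges as $b\to1$. For any given $K$, we thus obtain a well of depth $K\nu$ by taking $b$ close to $1$.

**Case 3: $\alpha=\pm\infty$.** Each $p_i'$ is nondecreasing, and Lemma D.1 gives $p_i'(v)=o(p_k'(v'))$ for $0<v<v'<1$. We also have $p_i(v)\le p_i'(v)$ and $p_i(v')\ge(v'-v)p_i'(v)$. It follows that

$$p_i(v)=o(p_k(v'))\qquad(0\le v<v'\le1),\tag{D.4}$$

and that negligible functions are $o(p_i(v))$ for each $v>0$.

Call a chart an *$a$-chart* if it satisfies the conclusion of Lemma D.3. We prove by induction on $|S|$ that every tolerance has an $a$-chart for every $a\in[0,1]$. The case $S=\emptyset$ is trivial.

Fix $E$. The single label $0$ is a $0$-chart, and an $a$-chart is also an $a'$-chart for all $a'\ge a$ close enough to $a$. Hence, if some values of $a$ fail, their infimum is positive and fails as well. Let $a$ be this least failing value.

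Fix $i_0\in S$ and put $\Lambda=\{p_{i_0}(b):0<b<a\}$. We have just checked (i), and (ii) follows from (D.4). For (iii), let $\lambda=p_{i_0}(b)$ and choose $b<b'<a$. A $b'$-chart for $E_A$ exists by induction if $A\ne S$, and by minimality of $a$ if $A=S$. Normalize its largest height to zero. Then $G\le-(a-b')\sum_{i\in A}p_i(v_i)$, so $G\ge-\lambda$ implies

$$p_i(v_i)\le\frac{\lambda}{a-b'}=o(p_i(b')).$$

For large $R$, this forces $v\in[0,b']^A$, where the chart fits. The chart is therefore a well of depth $\lambda$. Lemma D.3 now gives an $a$-chart, a contradiction. Taking $a=1$ completes the proof. ∎

### D.4 Combining the Blocks

Say that a chart is *accurate* for $E$ if, for large $R$, all its active labels satisfy $|v-u|<E(u)$ throughout the cube. By decreasing $E$, we always arrange that $E(u)\le u_i/2$ whenever $u_i>0$. An accurate chart then has a number $\eta\in(0,1)$ such that

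$$v_i\le\eta\text{ and }u\text{ active at }v\quad\Longrightarrow\quad u_i=0.\tag{D.5}$$

Increasing one coordinate at a time shows that

$$0\le L(v)-L(0)\le\sum_i\big(q_i(1)-q_i(\eta)\big).\tag{D.6}$$

Since each $m_i$ is monotone, the right side is negligible for every later block.

We construct accurate charts on $I$ by adding the blocks in order. Write a point as $(v',v'')$, where $v'$ belongs to the new block and $v''$ to all earlier ones. For each $u'$ in the cube of the new block, induction gives an accurate chart $U_{u'}$ for $E(u',\cdot)$. Normalize its maximum so that $L_{u'}(0)=0$. Apply Proposition D.2 to the tolerance

$$E'(u')=\min_{u''\in U_{u'}}E(u',u'')>0,$$

and let $U'$ be the resulting chart. The combined chart has maximum

$$\max_{u'\in U'}\big\{\langle u',q(v')\rangle+h_{u'}+L_{u'}(v'')\big\}.$$

If $(u',u'')$ is active, then $u''$ is active in $U_{u'}$. By (D.6) and finiteness of $U'$, the label $u'$ is $\omega$-active in $U'$ for a fixed negligible $\omega$. Both parts of the label are therefore within $E(u',u'')$ of the point, as required.

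Finally, we return to $\Psi$. For $\theta\in\partial\Psi(w)$ with $|w|\le R$, define

$$v_i=\frac{(sw(j)-M)_+}{c_iR}\quad(i=(j,s)),\qquad \Pi v=\sum_{i=(j,s)}sc_iv_ie_j.$$

Then $v\in[0,1]^I$ and $|w/R-\Pi v|\le M/R$. The operator norm of $\Pi$ is at most $K=2\max_ic_i$. Given the function $E$ of Lemma 1, take a chart on $I$ that is accurate for $E(\Pi u)/(2K)$ and satisfies (D.5).

Monotonicity of $\partial\psi_j$ gives $q_i(v_i)\ge sc_i\theta(j)$, with equality if $v_i>0$. Hence $\langle u,q(v)\rangle\ge\langle\Pi u,\theta\rangle$ for every label. By (D.5), equality holds for active labels. Every maximizer of $\langle\Pi u,\theta\rangle+h_u$ is therefore active at $v$. For large $R$, it satisfies

$$|w/R-\Pi u|\le M/R+E(\Pi u)/2<E(\Pi u).$$

The labels $\Pi u$ prove Lemma 1, where we keep the largest height if several coincide. ∎

## E Proof of Theorem 4

The idea is to move alternately toward two skew lines, each transfer increasing the distance from the origin.

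**Strong convexity.** Put $\varrho^2=\xi^2+z^2$. Consider a direction whose $(\xi,z)$-component has Euclidean length $a$ and whose $\zeta$-component has absolute value $b$. The second derivative of the first three terms of (3.4) is at least $(2+4N)(a^2+b^2)+10\varrho^8a^2$. The second derivative of the last term has absolute value at most

$$2|\zeta|\varrho^3a^2+\varrho^4ab\le(\zeta^2+\varrho^6+\varrho^8)a^2+b^2.$$

Since $\varrho^6\le\varrho^2+\varrho^8$, the total is at least $a^2+b^2$. This is at least the squared Euclidean length of the direction in the original coordinates.

**Approaching a target.** Fix examples $(e_j,y_j)$, $j\in S$, with distinct inputs. Updates on them preserve $\theta(k)$ for $k\notin S$. They are coordinate gradient steps on

$$H(\theta)=\Psi^*(\theta)-\sum_{j\in S}y_j\theta(j).$$

This function has a $1$-Lipschitz gradient, and it is coercive because $\Psi$ is finite. Always choose the example with the largest residual. Each step then decreases $H$ by at least $\frac{\eta_t}2\max_{j\in S}|w_t(j)-y_j|^2$. Since $\sum_t\eta_t=\infty$, a subsequence converges to a point with $w(j)=y_j$ for $j\in S$ and with the preserved dual coordinates. We can stop this phase arbitrarily close to that point.

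**Alternating the targets.** Let $f(s)=\partial_1\Psi(s,0,-1)$ and $g(s)=\partial_2\Psi(s,0,-1)$. By strong convexity, $f$ is an increasing bijection of $\mathbb R$. Direct differentiation gives

$$g(s)-f(s)=s^4/5-16s^3-12s\ge2\qquad(s\ge100).$$

The map $\Psi$ is invariant under $w\mapsto(w(2),w(1),-w(3))$. Hence $\partial_2\Psi(0,s,1)=f(s)$ and $\partial_1\Psi(0,s,1)=g(s)$.

First use $(e_1,100)$, $(e_2,0)$ and $(e_3,-1)$ to approach $(s_0,0,-1)$, where $s_0=100$. Stop when the iterate is within distance $1$ of this point and $\theta(2)\ge f(s_0)+1$. Next use $(e_1,0)$ and $(e_3,1)$. This phase preserves $\theta(2)$, so its target is $(0,s_1,1)$ with $f(s_1)\ge f(s_0)+1$. By symmetry, $(e_2,0)$ and $(e_3,-1)$ then lead toward $(s_2,0,-1)$ with $f(s_2)\ge f(s_1)+1$. Continuing in this way gives $s_k\to\infty$. ∎

## F Proofs for Generalization Bounds

*Proof of Corollary 5.* By Theorem 3, the iterates and their convex combinations lie in a deterministic Euclidean ball of radius $\rho=O(1+\chi(1/\tau_T))$. The Rademacher bound for Lipschitz losses of linear predictors [4] gives, with probability at least $1-\delta$,

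$$\sup_{\|w\|_2\le\rho}|\mathcal E(w)-\mathcal E_{\mathbf z}(w)|\le C_0B\big(1+\rho\max_{x\in\mathcal X}\|x\|_2\big)\sqrt{\log(2/\delta)/n},$$

where $C_0$ is an absolute constant. If $\chi(0)<\infty$, one ball serves for all $T$. ∎

*Proof of Corollary 6.* Let $g_t=\ell'(\langle w_t,x_t\rangle,y_t)x_t$ and $D_t=\Psi(w)-\Psi(w_t)-\langle\nabla\Psi(w_t),w-w_t\rangle$. The proof of [15, Lemma 1] establishes

$$\langle w_t-w,g_t\rangle+r(w_t)-r(w)\le\frac{D_t-D_{t+1}}{\eta_t}+\frac{\eta_t}\sigma\big(\|g_t\|_*^2+\|r'(w_t)\|_*^2\big).$$

By Theorem 3, the quantities $w_t$, $D_t$, $g_t$ and $r'(w_t)$ have deterministic bounds independent of $t$. Summation by parts bounds the sum of the right sides by $O(\eta_T^{-1}+\tau_T)=O(\sqrt T)$. The conditional expectation of the left side is at least $\phi(w_t)-\phi(w)$. The Azuma–Hoeffding inequality [13] and convexity of $\phi$ complete the proof. ∎
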